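# A budget of kernel evaluations analyzed as white noise: universality of Nyström type subsampling for Gaussian inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what can be learned from $Q$ adaptively chosen entries of the kernel matrix of $n$ observations, where $n\le Q\le n^2$. The model has binary outputs, Gaussian inputs in each class, and a linear kernel with weights $k^{-\mu}$, $\mu>1$. The signal ranges over the unit ball of the hypothesis space, and independent random reference points are available as landmarks. We prove that, up to factors $n^{\eta}$ in the noise level with arbitrary $\eta>0$, this experiment is equivalent in the sense of Le Cam to observing the $k$th coefficient of the signal in Gaussian noise of variance $\max\{1/n,k/Q\}$. The whole run of any adaptive algorithm can be simulated from such observations, and these can be simulated from a fixed multilevel Nyström scheme. Hence, in this model, Nyström type subsampling is nearly optimal for all statistical tasks with bounded loss at once. As an application, we find the exponent of the number of kernel evaluations needed when the smoothness is unknown.

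Keywords: Nyström subsampling, comparison of experiments, adaptive queries, white noise model, computational complexity

## 1. Introduction

Kernel ridge regression (KRR) and related methods see the inputs $x_1,\dots,x_n$ only through the matrix $(\mathsf K(x_i,x_j))$. When its $n^2$ entries are too many, Nyström type subsampling [23] computes only the kernel values between the inputs and a small set of landmarks.

Kriukova, Pereverzyev Jr and Tkachenko [13] treated this technique as a regularized projection. They asked how many landmarks preserve the performance of the full method, and what to do when the smoothness that governs this number is unknown. They derived a sufficient number under general source conditions and proposed to aggregate the approximants obtained for several numbers. Sufficient sizes had been given in [1, 21], and have since been extended to low smoothness and general spectral methods [16, 22].

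Behind these results lies a broader question: what information is contained in $Q$ entries of the kernel matrix, and does subsampling extract all of it? A competing algorithm may select each entry after seeing the outputs and all previous entries, and it need not read whole columns. Its goal may be a test, a confidence set or a stopping decision as well as a predictor.

The lower bounds known to us treat one task at a time. Cesa-Bianchi, Mansour and Shamir [7] bound the optimization error under a budget of kernel evaluations. Fernandez, Woodruff and Yasuda [9] show that approximating the KRR coefficients requires of the order of $n$ times the effective dimension evaluations. Both use specially constructed kernel matrices.

In the present study we answer the question for a Gaussian model with a fixed kernel and a polynomially decaying spectrum. Up to arbitrarily small powers of $n$, a budget of $Q$ evaluations is worth exactly the observations

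$$
Y_k=\theta_k+n_k^{-1/2}Z_k,\qquad n_k=\min\{n,Q/k\},\qquad k=1,2,\dots,\tag{1}
$$

where $\theta_k$ are the coefficients of the signal and $Z_k$ are independent standard normal variables. Thus the budget turns learning into an ill-posed problem of degree $1/2$ above the frequency $Q/n$. The comparison is that of Le Cam [15]. Without computational constraints, such comparisons are known for nonparametric regression [5] and functional linear regression [17].

The main difficulty is adaptivity. A Wishart matrix retains a Wishart structure after adaptive matrix-vector products [3], and patterns of entries fixed in advance are studied in [4]. We know of no comparable description for adaptively selected entries. Instead, we move the hidden inputs so that a change of the signal leaves every inspected entry unchanged. We then run the heat equation backwards on the resulting likelihood.

The next section states and proves the equivalence. In section 3 we apply it to the two questions of [13].

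## 2. Kernel budget, white noise and simulation

Fix $\mu>1$, put $\kappa_k=k^{-\mu}$ and $\Sigma=\operatorname{diag}(\kappa_k)$, and consider the kernel

$$
\mathsf K(x,x')=\sum_{k\ge1}\kappa_kx_kx'_k
$$

on the sequences with $\mathsf K(x,x)<\infty$. The space $\mathcal H_{\mathsf K}$ consists of the functions $f_w(x)=\sum_kw_kx_k$ with $\|f_w\|_{\mathsf K}^2=\sum_kw_k^2/\kappa_k<\infty$. Let $\Theta=\{\theta:\|f_\theta\|_{\mathsf K}\le1\}$, and write $|\cdot|$ for the Euclidean norm.

The training data are $n$ independent pairs with

$$
y_i\text{ uniform on }\{-1,1\},\qquad x_i\mid y_i\sim N(y_i\theta,I),\qquad\theta\in\Theta.\tag{2}
$$

The expected squared loss is minimized over $\mathcal H_{\mathsf K}$ by $f^\dagger=f_\theta/(1+|\theta|^2)$.

We also draw $n$ independent *reference points* $x_{n+1},\dots,x_{2n}\sim N(0,I)$, and set $y_i=0$ for them. Their coordinates are disclosed, so that kernel values can be related to the coordinates of $\theta$.

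An *algorithm with budget $Q$* receives the outputs, the reference points and a random seed. It then asks for $Q$ entries $\mathsf K(x_i,x_j)$, $i,j\le2n$, each selected by a Borel rule from everything seen so far. It has no other access to the training inputs. Its *transcript* is the record of all that it sees, and $\mathsf P^A_\theta$ denotes the law of the transcript of an algorithm $A$.

A *Nyström scheme* is a non-adaptive algorithm of the following form. It fixes $O(\log n)$ disjoint groups of training points and evaluates each group against the first $m$ reference points, where $m$ depends on the group.

Finally, $\mathsf G^c_\theta$ is the law of (1) with $n_k$ replaced by $cn_k$, and TV is the total variation distance.

We use three classical facts.

- The singular values of an $m\times p$ standard Gaussian matrix, $m\le p$, lie within $\sqrt m+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$ [8].
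- By Grothendieck's inequality [20], a matrix $(\langle u_i,v_j\rangle)$ with $|u_i|,|v_j|\le1$ lies in twice the convex hull of the rank-one sign matrices.
- If a polynomial of degree $m$ is bounded by $1$ on a Euclidean ball of radius $R$, then its gradient is bounded there by $m^2/R$ [12].

We also need the following result.

**Theorem 1 ([6, 11]).** *Let $X$ and $Z$ be standard Gaussian matrices of sizes $m\times N$ and $m\times m$. If $N/m^3\to\infty$, then the total variation distance between the laws of $XX^\top$ and $NI+\sqrt{N/2}\,(Z+Z^\top)$ tends to zero.*

Our main result is as follows.

**Theorem 2.** *Consider the model (2) with $\mu>1$, and let $\eta>0$. There is a sequence $\epsilon_n\to0$, depending only on $\mu$ and $\eta$, such that the following holds for all $n\le Q\le n^2$.*

*(a) For every algorithm $A$ with budget $Q$ there is a Markov kernel $\mathsf M$ such that*

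$$
\sup_{\theta\in\Theta}\mathrm{TV}\big(\mathsf M\mathsf G_\theta^{n^\eta},\mathsf P^A_\theta\big)\le\epsilon_n.
$$

*(b) There are a Nyström scheme $A_0$ with budget $Q$ and a Markov kernel $\mathsf M_0$ such that*

$$
\sup_{\theta\in\Theta}\mathrm{TV}\big(\mathsf M_0\mathsf P^{A_0}_\theta,\mathsf G_\theta^{n^{-\eta}}\big)\le\epsilon_n.
$$

Two comments precede the proof. First, multiplying $n$ and $Q$ by a common factor multiplies all $n_k$ by that factor. We may therefore compose (b) and (a), both taken with a smaller exponent. It follows that one Nyström scheme, with $\lceil n^\eta\rceil n$ observations and budget $\lceil n^\eta\rceil Q$, reproduces the transcript law of every algorithm with $n$ observations and budget $Q$. The error is $o(1)$ uniformly on $\Theta$.

Second, the scheme in (b) evaluates about $\min\{n,Q/m\}$ points against $m$ landmarks, for dyadic $m$. This pattern is a hyperbolic cross, familiar from the discretization of ill-posed equations [19] and related to multilevel Monte Carlo methods [10].

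**Proof of Theorem 2.** Let $L$ be a power of two in $[n^{\eta_0},2n^{\eta_0})$, where $\eta_0>0$ is sufficiently small in terms of $\eta$ and $\mu$. Let $J$ be a power of two, independent of $n$, with $L^J\ge n^{20\mu}$. Constants $C$ depend only on $\mu$ and $\eta$, and $n$ is large. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$, uniformly in all other choices.

The letters $D$ and $d$ denote powers of two. We put $B_D=\{D,\dots,2D-1\}$ and write $h_D$ for the restriction of a vector $h$ to $B_D$.

*Step 1. Representation of the data.* Deleting the coordinates $k>n^2$ of $\theta$ changes the law of the whole sample by $o(1)$, because $n\sum_{k>n^2}\theta_k^2\le n^{1-2\mu}$. We delete them.

On the window of $n^4$ coordinates starting at $n^{20}$, the weights $\kappa_k$ agree up to a relative error $O(n^{-16})$. Absorbing this error into the variances of the $2n^5$ Gaussian variables involved costs $o(1)$ in total variation. By theorem 1, the contribution of the window to the kernel matrix may then be replaced by a multiple of the identity plus

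$$
\varsigma\sum_{d\le4n}\ \sum_{c\in\{0,1\}}\big(Z^{d,c}_{ij}+Z^{d,c}_{ji}\big),\qquad\varsigma\ge n^{-20\mu},
$$

with independent standard normal $Z^{d,c}_{ij}$. This is compatible with disclosing the reference points. Indeed, by rotation invariance, their window coordinates can be generated from their own Gram matrix and independent randomness.

For each *level* $d\le4n$, put $p=L^4d$ and $D(d)=2Jp$. Cut $B_{D(d)}$ into $2J$ *cells* of $p$ coordinates, indexed by $(d,c,l)$ with $c\in\{0,1\}$ and $1\le l\le J$. On such a cell,

$$
\Sigma=\bar\kappa\,\Gamma^{-1},\qquad\bar\kappa=\kappa_{D(d)},\qquad I\preceq\Gamma\preceq2^\mu I.
$$

Fix a centre $\theta^\circ$ with $|\theta^\circ|\le2$, supported on $k\le n^2$. At this parameter we write the training inputs as

$$
x_i=a_i+\sum_{l=1}^JL^{-1-l}b_i^l,\qquad a_i=y_i\theta^\circ+Tg_i.
$$

Here $g_i$ is standard Gaussian, $b_i^l$ is an independent standard Gaussian vector on the cells with last index $l$, and the diagonal matrix $T=I-O(L^{-4})$ makes all variances equal to one. For reference points we put $a_i=x_i$ and $b_i^l=0$.

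Let $\omega$ collect, for $i\le n$, the first $n^3$ coordinates of $g_i$, the vectors $b_i^l$ and the variables $Z^{d,c}_{ij}$. Denote its standard Gaussian density by $\gamma$. All other variables, including the outputs, the reference points and the seed, are *frozen*. Their law does not depend on the parameter. The constructions below are made for fixed frozen variables, and all probabilities and integrals include averaging over them.

We consider parameters $\theta^\circ+h$, with $h$ supported on the blocks $D\le D_*$, where $D_*\le n^2$. We use the coordinates

$$
\vartheta_D=\sqrt{n_D}\,h_D.
$$

Let $K^\vartheta(\omega)$ be the kernel matrix obtained when each $x_i$ is replaced by $x_i+y_ih$.

*Step 2. A transformation that preserves the answers.* Run the algorithm on $K^0(\omega)$. Let $G_q$ be the graph of its first $q$ queries, with loops allowed. For $q\ge1$, the *level* $d_q(i)$ of a training point is the least power of two that is at least $Q/n$ and at least the number of neighbours of $i$ in $G_q$. Counting edges gives

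$$
\#\{i:d_q(i)>d\}\le\min\{n,2Q/d\}\tag{3}
$$

for every power of two $d$, including fractional ones. Put $\chi^q_{iD}=\mathbf 1\{D(d_q(i))\le D\}$. For $q=0$, and for reference points, put $\chi^q_{iD}=1$.

Let $t\in[q-1,q]$. A *piece* is the set of $\omega$ that produce a given sequence of the first $q$ queries. It is defined by a Borel condition on $(K^0_e(\omega))_{e\in G_{q-1}}$. We now construct a map $\Phi_{t,\vartheta}$ on each piece.

Set $\pi_{q-1}=q-t$ and $\pi_q=t-q+1$. For $q'\in\{q-1,q\}$ define

$$
(e_i^{q'})_D=\pi_{q'}y_i\chi^{q'}_{iD}h_D,\qquad e_i=e_i^{q-1}+e_i^q.
$$

First subtract $T^{-1}(y_ih-e_i)$ from $g_i$. At the parameter $\theta^\circ+h$, the inputs then become $x_i+e_i$. Their kernel entry exceeds $K^0_{ij}(\omega)$ by

$$
\langle e_i,\Sigma(x_j+e_j/2)\rangle+\langle e_j,\Sigma(x_i+e_i/2)\rangle.\tag{4}
$$

We remove this excess separately for each $q'\ge1$ and each level $d$, using the cells $(d,c,l)$ with $c=q'\bmod2$. Let $I_d=\{i:d_{q'}(i)=d\}$. An *array* has entries $\delta_{ij}$ for $i\in I_d$ and $j\sim i$ in $G_{q'}$, and is zero elsewhere. Start with

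$$
\delta^1_{ij}=\frac{\langle e_i^{q'},\Sigma(a_j+e_j/2)\rangle}{\bar\kappa\sqrt p}.
$$

At stage $l=1,\dots,J$, form the vectors

$$
X_i=X_i^l(\delta^l)=p^{-1/2}\sum_{j\sim i}\delta^l_{ij}\,a_j\big|_{\text{cell }(d,c,l)},
$$

subtract $L^2\Gamma X_i$ from $b_i^l$, and put

$$
\delta^{l+1}=M_l\delta^l+\xi^l+\zeta^l,\tag{5}
$$

where

$$
\begin{aligned}
(M_l\delta)_{ij}&=L\big(\delta_{ij}-p^{-1/2}\langle X_i^l(\delta),x_j\rangle\big),\\
\xi^l_{ij}&=\frac{\tfrac12L^{1-l}\langle X_i,\Gamma X_j\rangle-\langle X_i,e_j\rangle}{L\sqrt d},\qquad
\zeta^l_{ij}=\frac{\langle e_i^{q'},\Sigma b_j^l\rangle}{L\bar\kappa\sqrt p}.
\end{aligned}
$$

All these formulas use the original, unshifted variables. Finally, subtract $\varepsilon\delta^{J+1}$ from $Z^{d,c}$, where $\varepsilon=\bar\kappa\sqrt p\,L^{-J}/\varsigma\le1$.

To check the construction, regard $\bar\kappa\sqrt p\,L^{1-l}(\delta^l_{ij}+\delta^l_{ji})$ as the excess entering stage $l$. This stage moves $x_i$ by $-L^{1-l}\Gamma X_i$. The terms $M_l\delta^l+\xi^l$ describe exactly what remains, and $\zeta^l$ adds the part of (4) that contains $b^l$. The last shift cancels the rest. Hence

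$$
K^\vartheta_e(\Phi_{t,\vartheta}\omega)=K^0_e(\omega)\quad\text{for }e\in G_{q-1},\text{ and also for }e\in G_q\text{ if }t=q.\tag{6}
$$

At an integer $t$ the definitions from the two adjacent intervals agree, and $\Phi_{0,\vartheta}$ is the identity.

For a fixed query sequence, the formula for $\Phi_{t,\vartheta}$ is a polynomial in $(t,\vartheta,\omega)$ of degree at most $C$, and it satisfies (6) for all $\omega$. Its coefficients are at most $n^C$ on the event $\mathcal E$ that the first $n^3$ coordinates of the reference points are bounded by $n$. The complement of $\mathcal E$ has negligible probability.

In the order $g,b^1,\dots,b^J,Z$, each shift depends only on earlier variables. The polynomial is therefore a bijection with Jacobian one. By (6), it maps a piece onto the set where the run on $K^\vartheta$ makes the same first $q$ queries. These sets partition the space, so the piecewise map is also a volume preserving bijection. Consequently

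$$
P_{t,\vartheta}(\mathrm d\omega)=\gamma(\Phi_{t,\vartheta}\omega)\,\mathrm d\omega=e^{F_t(\vartheta,\omega)}\gamma(\omega)\,\mathrm d\omega\tag{7}
$$

is a probability measure, under which $\Phi_{t,\vartheta}\omega$ is standard Gaussian. Under $P_{Q,\vartheta}$, the run on $K^0(\omega)$ has the transcript law of the parameter $\theta^\circ+h$.

The polynomial $F_t$ vanishes at $\vartheta=0$. We write $F_t=\langle S,\vartheta\rangle+r_t$, where $r_t$ collects the terms of degree at least two in $\vartheta$.

*Step 3. The size of the log-likelihood.* Let $\|\cdot\|_R$ be the supremum norm on $\{|\vartheta|\le R\}$.

**Lemma 1.** *Assume $R^2\le n$ and $L^8R^2\min\{D_*,n\}\le Q$. Let $t\in[0,Q]$ and $|\vartheta^\circ|\le R/2$. Outside an event of negligible $P_{t,\vartheta^\circ}$-probability,*

$$
|\omega|_\infty<n,\qquad\|r_t\|_R\le L^{11}R^2.
$$

*If also $R^2\ge2LD_*$, then $\|F_t\|_R<L^{12}R^2$ outside such an event.*

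*Proof.* Only levels with $D(d)\le D_*$ have nonzero arrays. For these, put

$$
N_d=4Q/d\ge1,\qquad\tau_d=L^3R\sqrt{d/Q}\le2/L.
$$

By (3), $|I_d|\le N_d$. Let $\|\delta\|$ be the largest Euclidean norm of a row of an array. We use two properties of $\omega$.

- (R1) For each $D\le n^2$ and each set of at most $D/L^4$ points, the matrices with rows $(a_j)_D$, and with rows $(b_j^l)_D$, have norm at most $C\sqrt D$.
- (R2) For each cell of level $d$ and each set of at most $d$ points, the matrix $A$ with rows $a_j|_{\rm cell}$ satisfies $\|I-AA^\top/p\|\le CL^{-3/2}$.

They imply $|X_i^l(\delta)|\le2\|\delta\|$ and $\|M_l\delta\|\le\|\delta\|/4$. Since $D\kappa_D$ decreases, the part of $\delta^1$ that is linear in $\vartheta$, and each $\zeta^l$, have norm at most

$$
C\sum_{D\ge D(d)}\frac{D\kappa_D|\vartheta_D|}{\bar\kappa\sqrt{pQ}}\le CR\sqrt{\frac{p\log n}{Q}}\le\frac{\tau_d}4,\qquad|\vartheta|\le R.
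$$

Let $\mathcal K$ be the convex hull of the arrays $\sigma_i\sigma'_j/\sqrt d$ of the following form. The vector $\sigma$ is a sign vector on $I_d$. The vector $\sigma'$ is either a sign vector on $I_d$ extended by zero, or the vector $y$ with at most $N_d$ entries replaced by zero. The set $\mathcal K$ is symmetric, and its elements have norm at most one.

By (3), the quadratic part of $\delta^1$ lies in $\tau_d^2\mathcal K$, because

$$
\sum_{D\ge D(d)}\frac{\kappa_D|h_D|^2}{\bar\kappa\sqrt p}\le\frac{2J\sqrt p\,R^2}{Q}\le\frac{\tau_d^2}{\sqrt d}.
$$

Moreover, $|h_{D(d)}|\le\tau_d$. Grothendieck's inequality applies to the first term of $\xi^l$, and the second term has rank one. Induction in (5) therefore gives

$$
\|\delta^l\|\le\tau_d,\qquad\xi^l\in CL^{-1}\tau_d^2\,\mathcal K.\tag{8}
$$

We next verify (R1) and (R2) under $P_{t,\vartheta^\circ}$. They hold for the standard Gaussian vector $\Phi_{t,\vartheta^\circ}\omega$ outside a negligible event, by the singular value bound with $u=\sqrt{Lm}$ for sets of $m$ points and a union bound. They persist, with a larger $C$, if in each block every $a_j$ moves by at most $1$ and every $b_j^l$ by at most $L^2$.

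The shifts of the $a_j$ are of this size by the assumptions on $R$. This gives the properties for $a$, hence the bound on $\delta^1$, hence a shift of $b^1$ of size at most $CL^2\tau_d\le L^2$, and hence the properties for $b^1$. Continuing through the stages proves (R1) and (R2) for $\omega$. It also proves $|\omega|_\infty<n$ outside a negligible event.

Define arrays $W_l$, independent of $\vartheta$, by $W_{J+1}=\varepsilon Z^{d,c}$ on the support of the arrays and

$$
\langle W_l,\delta\rangle=L^2\sum_i\langle b_i^l,\Gamma X_i^l(\delta)\rangle+\langle W_{l+1},M_l\delta\rangle.
$$

The contribution of $(q',d)$ to $F_t$ is

$$
\langle W_1,\delta^1\rangle+\sum_{l=1}^J\langle W_{l+1},\xi^l+\zeta^l\rangle-\frac{L^4}2\sum_{l,i}|\Gamma X_i^l|^2-\frac{\varepsilon^2}2\sum_{i,j}(\delta_{ij}^{J+1})^2.\tag{9}
$$

By (3), the shifts of the $g_i$ contribute a linear term and a quadratic term bounded by $CL^4R^2$. Put $w_{q',d}=\max_l\sup_{\delta\in\mathcal K}\langle W_l,\delta\rangle$. From (8) and (9),

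$$
\|r_t\|_R\le CL^4R^2+C\sum_{q',d}\tau_d^2\,(w_{q',d}+L^4N_d).\tag{10}
$$

To bound $w_{q',d}$, we use the transformation a second time. Fix a stage $l\le J+1$, a set $I'$ of at most $N_d$ training points, and vectors $\sigma,\sigma'$ as above with $I'$ in place of $I_d$. On the event $E=\{I_d=I'\}$, perform only the stages from $l$ onwards for $(q',d)$. Start from $\delta^l_{ij}=\sigma_i\sigma'_j/\sqrt d$, and take $e=0$ and $\zeta=0$.

Along $G_{q'}$, this map cancels the addition of the *fixed* matrix

$$
\bar\kappa\sqrt{p/d}\,L^{1-l}(\sigma_i\sigma'_j+\sigma_j\sigma'_i).
$$

It is injective on $E$: from the image we recover $G_{q'}$ by running the algorithm with that matrix added, and then invert the shifts. Since the map preserves volume, its Gaussian log-density ratio $\Psi$ satisfies $\int_Ee^\Psi\gamma\le1$. By (7),

$$
P_{t,\vartheta^\circ}\big(E\cap\{\Psi>F_t(\vartheta^\circ)+u\}\big)\le e^{-u}.\tag{11}
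$$

There are at most $n^{CN_d}$ choices of $(l,I',\sigma,\sigma')$, so we may take $u=LN_d$ for all of them at once. The arguments for (8) and (9), now with arrays of norm at most one, give

$$
\Psi\ge\langle W_l,\delta^l\rangle-Cw_{q',d}/L-CL^4N_d.
$$

Inequality (11) also holds with $\Psi=F_t(\vartheta)$ for any fixed $\vartheta$, with $E$ the whole space. Taking $\vartheta=2\vartheta^\circ$ and $u=L$ yields $F_t(\vartheta^\circ)\le L+3\|r_t\|_R$. Together, these bounds show that

$$
w_{q',d}\le C(L^4N_d+\|r_t\|_R).
$$

Since $\tau_d^2N_d=4L^6R^2$ and $\sum_d\tau_d^2\le8/L^2$, inequality (10) becomes

$$
\|r_t\|_R\le CL^{10}R^2\log n+CL^{-2}\|r_t\|_R.
$$

This proves the bound on $r_t$.

For the last assertion, take a $1/2$-net of the unit sphere with at most $5^{2D_*}$ points $z$. Apply (11) to $\Psi=F_t(\vartheta^\circ+Rz/2)$ with $u=R^2$. This gives $R|S|/4\le R^2+2\|r_t\|_R$, and the assertion follows. □

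*Step 4. Removal of the high frequencies.* From now on, let $D_*$ be the largest power of two not exceeding $\sqrt Q/L^5$. For $\theta\in\Theta$ and small $\eta_0$,

$$
2\sum_{k\ge2D_*}n_k\theta_k^2\le2QD_*^{-1-\mu}\le L^{-12}.\tag{12}
$$

Take the coordinates $k<2D_*$ of $\theta$ as the centre, and the remaining ones as $h$. Apply lemma 1 with all blocks up to $n^2$, with $R=L^{-6}$ and with $\vartheta^\circ=0$. Outside a negligible event,

$$
e^{F_Q(\vartheta)}+e^{F_Q(-\vartheta)}\ge2e^{-1/L}\cosh\langle S,\vartheta\rangle.
$$

The left side has $\gamma$-expectation $2$. Thus $\langle S,\vartheta\rangle$, and with it $F_Q(\vartheta)$, tends to zero in probability. It follows that $\mathrm{TV}(P_{Q,\vartheta},P_{Q,0})=\int(1-e^{F_Q})_+\gamma\to0$.

The coordinates $k\ge2D_*$ therefore affect the transcript law of any algorithm only by $o(1)$. By (12), the same is true of $\mathsf G_\theta^{n^{-\eta}}$. In both parts of the theorem we may assume that they vanish.

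*Step 5. Simulation near a centre.* Put $R^2=2LD_*$ and $v=L^{-13}$. All conditions of lemma 1 hold.

**Lemma 2.** *For each centre $\theta^\circ$ there is a Markov kernel that maps $N(\vartheta^\circ,vI)$ to within $o(1)$ of $P_{Q,\vartheta^\circ}$, uniformly in $|\vartheta^\circ|\le R/2$ and in the centre.*

*Proof.* The operators $\nabla$ and $\Delta$ without a subscript act on $\vartheta$. Let $\psi$ be a Lipschitz function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define

$$
\psi_t(\omega)=\mathbf 1_{\mathcal E}\;\psi\big(\|F_t\|_R/(L^{12}R^2)\big)\,\psi(|\omega|_\infty/n).
$$

Let $\Omega_t$ be the subset of $\mathcal E$ where both arguments of $\psi$ are at most $2$. Let $\Omega'_t\subset\Omega_t$ be the part where at least one of them is at least $1$. By lemma 1, both $\Omega'_t$ and $\{\psi_t\ne1\}$ have negligible $P_{t,\vartheta^\circ}$-probability.

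Define polynomials $F^{[m]}$ by the identity of formal power series in $u$

$$
\exp\Big(\sum_{m\ge0}u^mF^{[m]}\Big)=e^{-u\Delta/2}e^{F_t}.
$$

Equivalently, $F^{[0]}=F_t$ and

$$
(m+1)F^{[m+1]}=-\tfrac12\Delta F^{[m]}-\tfrac12\sum_{i+j=m}\langle\nabla F^{[i]},\nabla F^{[j]}\rangle.
$$

Their degrees are bounded independently of $n$, and the dimension of $\vartheta$ is less than $R^2$. The gradient inequality for polynomials gives, by induction,

$$
\|F^{[m]}\|_R\le C_mL^{12(m+1)}R^2\quad\text{on }\Omega_t.\tag{13}
$$

Let $\widetilde F_u=\sum_{m\le M}u^mF^{[m]}$, where $M$ is a large constant. For $u\le v$, $|\vartheta|\le R$ and $\omega\in\Omega_t$, we obtain

$$
\big|\partial_u\widetilde F_u+\tfrac12\Delta\widetilde F_u+\tfrac12|\nabla\widetilde F_u|^2\big|\le C_MR^2L^{24-M}\le n^{-3}.
$$

Let $\beta_u$ be a Brownian motion started at $\vartheta^\circ$. Let $\nu$ be the law of $\beta_v$ restricted to the paths that stay in the ball of radius $R$. This subprobability measure differs negligibly from $N(\vartheta^\circ,vI)$.

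By Itô's formula, until the exit from the ball, $\exp(\widetilde F_u(\beta_u)-F_t(\vartheta^\circ))$ equals the stochastic exponential of $\int\nabla\widetilde F\cdot\mathrm d\beta$, up to a factor $e^{\pm n^{-3}}$. Under the corresponding change of measure, the drift moves the path by at most $CvL^{12}R=CR/L$. The probability of exit thus remains negligible, and

$$
\int e^{\widetilde F_v(z,\omega)}\nu(\mathrm dz)=(1+O(n^{-3}))\,e^{F_t(\vartheta^\circ,\omega)},\qquad\omega\in\Omega_t.\tag{14}
$$

We want to use $\psi_t\gamma e^{\widetilde F_v(z,\cdot)}$, at $t=Q$, as the density of the Markov kernel. We must show that its mass

$$
H_t(z)=\int\psi_t\,\gamma\,e^{\widetilde F_v(z,\omega)}\,\mathrm d\omega
$$

is close to one. We follow the mass as $t$ varies, in the spirit of Moser's homotopy argument [18].

Fix $t\in(q-1,q)$ and a piece. The vector field $V=(D_\omega\Phi)^{-1}\partial_t\Phi$ is a polynomial of bounded degree, since $D_\omega\Phi$ is block triangular with $J+2$ identity blocks on the diagonal. It is divergence free because $\Phi$ preserves volume. Hence

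$$
\partial_t(\gamma e^{F_t})=\operatorname{div}_\omega(V\gamma e^{F_t}).\tag{15}
$$

Differentiating (6) shows that $V\cdot\nabla_\omega K^0_e=0$ for $e\in G_{q-1}$.

Let $V^{[m]}$ be the coefficients of the formal quotient of $e^{-u\Delta/2}(Ve^{F_t})$ by $e^{-u\Delta/2}e^{F_t}$. Componentwise, $V^{[0]}=V$ and

$$
(m+1)V^{[m+1]}=-\tfrac12\Delta V^{[m]}-\sum_{i+j=m}\langle\nabla F^{[i]},\nabla V^{[j]}\rangle.
$$

Since $K^0_e$ does not depend on $\vartheta$, every $V^{[m]}$ is orthogonal to $\nabla_\omega K^0_e$ for $e\in G_{q-1}$. The sequence $\nabla_\omega F^{[m]}$ satisfies the same linear recursion. By (13), both sequences are bounded on $\Omega_t$ by $C_mn^CL^{12m}$, where the exponent $C$ does not depend on $m$.

Apply the formal operator $e^{-u\Delta/2}$ to (15) and compare coefficients. With $\widetilde V=\sum_{m\le M}v^mV^{[m]}$, this gives

$$
\partial_t\widetilde F_v=\operatorname{div}_\omega\widetilde V+\widetilde V\cdot(\nabla_\omega\widetilde F_v-\omega)-\varrho,\qquad
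\varrho=\sum_{\substack{i,j\le M\\i+j>M}}v^{i+j}V^{[i]}\cdot\nabla_\omega F^{[j]}.
$$

For large $M$ we have $|\varrho|\le C_Mn^CL^{-M}\le n^{-3}$ on $\Omega_t$. Moreover,

$$
\partial_t(\psi_t\gamma e^{\widetilde F_v})=\operatorname{div}_\omega(\psi_t\widetilde V\gamma e^{\widetilde F_v})+(\partial_t\psi_t-\widetilde V\cdot\nabla_\omega\psi_t-\varrho\psi_t)\gamma e^{\widetilde F_v}.
$$

The divergence integrates to zero over the piece, however irregular the piece may be. To see this, extend its formulas to all $\omega$. The field $\psi_t\widetilde V\gamma e^{\widetilde F_v}$ is Lipschitz, compactly supported and orthogonal to all $\nabla_\omega K_e^0$, $e\in G_{q-1}$. Its divergence therefore integrates to zero against every smooth function of these entries, and hence against every bounded Borel function of them. The indicator of the piece is such a function.

The term $\partial_t\psi_t-\widetilde V\cdot\nabla_\omega\psi_t$ is bounded by $n^C\mathbf 1_{\Omega'_t}$. Sum over the pieces, integrate in $t$, and use (14). Since $H_t$ is continuous at the integers,

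$$
\int|H_Q(z)-H_0(z)|\,\nu(\mathrm dz)\le2\int_0^Q\big(n^CP_{t,\vartheta^\circ}(\Omega'_t)+n^{-3}\big)\,\mathrm dt=o(1).
$$

Because $F_0=0$, the quantity $1-H_0(z)$ is negligible.

Given $z$, we now draw $\omega$ and the frozen variables from $\psi_Q\gamma e^{\widetilde F_v(z,\cdot)}/H_Q(z)$. If $|z|>R$ or $H_Q(z)=0$, we return a fixed value. This kernel does not depend on $\vartheta^\circ$. By the last display, the normalization changes its mixture by $o(1)$. By (14), the unnormalized mixture is within $o(1)$ of $P_{Q,\vartheta^\circ}$. □

*Step 6. Proof of (a).* We may assume $4L^{13}\le n^\eta$. By adding and subtracting independent Gaussian noise, we obtain from $\mathsf G^{n^\eta}_\theta$ two independent observations of the coordinates $k<2D_*$, each with variance $v/n_D$ on $B_D$.

Use the first observation as the centre $\theta^\circ$, and let $\vartheta^\circ$ correspond to $h=\theta-\theta^\circ$. Outside a negligible event, $|\vartheta^\circ|\le R/2$. Then $|\theta^\circ|\le2$ as well, since $R^2\le n_{D_*}$. The second observation provides a vector with law $N(\vartheta^\circ,vI)$.

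Apply lemma 2, whose kernel is measurable in the centre, and run the algorithm on $K^0(\omega)$. By step 2, the result is within $o(1)$ of the required transcript law.

*Step 7. Proof of (b).* For each $D\le LD_*$, evaluate a separate group of $\lceil n_D/L^2\rceil$ training points against the first $m=LD$ reference points. This uses at most $n$ points of each kind and at most $Q$ evaluations.

Let $\Pi_D$ be the orthogonal projection in $\ell_2$ onto the span of the vectors $\Sigma x_j$ of these landmarks. Given the reference points, the values $y_i\mathsf K(x_i,x_j)$ form a Gaussian linear model for $\theta$ with information operator

$$
\mathcal I=\sum_D\lceil n_D/L^2\rceil\,\Pi_D.
$$

Outside a negligible event, for each $D$ the matrix of the $m$ landmarks has least singular value at least $\sqrt m/2$ on the columns $k<2D$. It also has norm at most $2(\sqrt m+\sqrt{D'})$ on each block $B_{D'}$ with $D'>D$. Therefore $\Pi_Dw=0$ implies

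$$
\Big(\sum_{k<2D}\kappa_k^2w_k^2\Big)^{1/2}\le C\sum_{D'>D}\big(1+\sqrt{D'/m}\big)\kappa_{D'}|w|\le C\kappa_D|w|.\tag{16}
$$

Put $\|w\|_*^2=\sum_kn_kw_k^2$. We have $n_k\le Cn_D(\kappa_k/\kappa_D)^2$ for $k<2D$, and $n_k\le n_D$ otherwise. Thus $\|w\|_*^2\le Cn_D|w|^2$ whenever $\Pi_Dw=0$.

Let $h$ be supported on $k<2D_*$, and let $w=(I-\Pi_{LD_*})h$. By (16), $|w|^2=\langle w,h\rangle\le CL^{-\mu}|w||h|$, so $|w|\le|\Pi_{LD_*}h|$. The projections are nested, and

$$
h=\Pi_1h+\sum_{2\le D\le LD_*}(\Pi_D-\Pi_{D/2})h+w.
$$

Estimating each term gives

$$
\|h\|_*^2\le C\log n\sum_Dn_D|\Pi_Dh|^2\le L^3\langle h,\mathcal Ih\rangle.
$$

The generalized least squares estimator of $(\theta_k)_{k<2D_*}$ is therefore Gaussian and unbiased, with covariance at most $L^3\operatorname{diag}(1/n_k)$. Add independent noise to raise the covariance to $n^\eta\operatorname{diag}(1/n_k)$, and fill the other coordinates with pure noise. In view of step 4, this proves (b). □

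## 3. Dealing with unknown smoothness

Theorem 2 reduces questions about kernel budgets to questions about the sequence (1). Consider any subset of $\Theta$, any decision space and any measurable loss with values in $[0,1]$. All of them may depend on $n$. Let $\mathcal R$, $\mathcal R_{\rm Nys}$ and $\mathcal R^c$ be the minimax risks over all algorithms with budget $Q$, over Nyström schemes with budget $Q$, and in the model $\mathsf G^c$. Then

$$
\mathcal R^{n^\eta}-\epsilon_n\le\mathcal R\le\mathcal R_{\rm Nys}\le\mathcal R^{n^{-\eta}}+\epsilon_n.\tag{17}
$$

We apply this to the classes

$$
\Theta_\alpha=\Big\{\theta:\sum_kk^{2\alpha}\theta_k^2\le1\Big\},\qquad\alpha\ge\mu/2,\qquad m_\alpha=n^{1/(2\alpha+1)}.
$$

The covariance operator of the model lies between $\Sigma$ and $2\Sigma$. Hence, for $\alpha=\mu(s+1/2)$ and $0\le s\le1/2$, these classes express the source condition $\varphi(t)=t^s$ of [13], up to a constant in the radius. We measure the error by $|\hat\theta-\theta|^2$. Up to a constant, it bounds the excess risk of the predictor $f_{\hat\theta}/(1+|\hat\theta|^2)$.

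For lower bounds, let $\theta$ have independent uniform entries $\pm a$ on $B_D$ and zeros elsewhere, and put $\rho=ca^2n_D$. Two standard facts hold in $\mathsf G^c$.

- If $\rho\to0$ and $D\to\infty$, every estimator has $|\hat\theta-\theta|^2\ge Da^2/3$ with probability tending to one. Indeed, the signs are independent under the posterior, and their average Bayes error tends to $1/2$.
- If $D\rho^2\to0$, the mixture is asymptotically indistinguishable from $\theta=0$. Indeed, its $\chi^2$-divergence is at most $(\cosh\rho)^D-1$.

Choose $D$ with $D^{-2\alpha}\asymp D/n_D$ and take $a^2=n^{-2\eta}/n_D$. The first fact and the projection estimator show, through (17), that the optimal squared error with budget $Q$ is

$$
n^{-2\alpha/(2\alpha+1)}+Q^{-\alpha/(\alpha+1)},
$$

up to arbitrarily small powers of $n$. In the same sense, the rate $m_\alpha/n$ of the full method requires a budget of $nm_\alpha$.

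Other tasks need no new analysis of kernel matrices. For example, the squared separation rate for testing $\theta=0$ over $\Theta_\alpha$ in (1) is of order $\min_m\{m^{-2\alpha}+(\sum_{k\le m}n_k^{-2})^{1/2}\}$ [14]. By (17), it is $n^{-4\alpha/(4\alpha+1)}+Q^{-4\alpha/(4\alpha+3)}$ for kernel algorithms, up to the same factors.

We now let the number of evaluations depend on the data, as it does in an *a posteriori* choice of the subsampling size.

**Theorem 3.** *Consider the model (2), and fix $\eta>0$ and $\alpha_0\ge\mu/2$.*

*(a) There is an algorithm, consisting of two successive Nyström schemes, with the following property. For every $\alpha\ge\alpha_0$ and $\theta\in\Theta_\alpha$, with probability $1-o(1)$, it has error at most $n^\eta m_\alpha/n$ and makes at most $n\max\{m_\alpha,\sqrt{m_{\alpha_0}}\}$ evaluations.*

*(b) Fix $\alpha\ge\mu/2$. Suppose that an algorithm has error at most $n^{o(1)}m_\alpha/n$ with probability at least $0.9$, uniformly on $\Theta_\alpha$. For large $n$, it makes more than $n^{1-\eta}m_\alpha$ evaluations with probability at least $1/2$ at some $\theta\in\Theta_\alpha$. It also makes more than $n^{1-\eta}\sqrt{m_\alpha}$ evaluations with probability at least $1/2$ at $\theta=0$.*

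**Proof.** We may take $\eta$ small. Put $\epsilon=\eta/4$.

(a) Apply theorem 2(b), with exponent $\epsilon$, to half of the data with budget $\lfloor n\sqrt{m_{\alpha_0}}/2\rfloor$. For $D\le m_{\alpha_0}$, the resulting variances on $B_D$ satisfy $\sigma_k^2\le Cn^\epsilon\sqrt D/n$. Put

$$
U_D=\sum_{k\in B_D}(Y_k^2-\sigma_k^2),\qquad E_D=\sum_{k\in B_D}\theta_k^2.
$$

By Chebyshev's inequality, with probability $1-o(1)$, all these blocks satisfy

$$
|U_D-E_D|\le E_D/2+n^{2\epsilon}D/n.
$$

Let $\hat D$ be the largest such $D$ with $U_D>3n^{2\epsilon}D/n$, or $1$ if there is none. For $D\ge m_\alpha$ we have $E_D\le D/n$, so $\hat D\le m_\alpha$. For $\hat D<D\le m_\alpha$ we have $E_D\le8n^{2\epsilon}D/n$.

Apply theorem 2(b) to the other half of the data with budget $\lfloor n/2\rfloor\hat D$, and retain the coordinates $k<2\hat D$. The total variance is at most $Cn^\epsilon m_\alpha/n$, and the squared bias is at most $Cn^{2\epsilon}m_\alpha/n$. Markov's inequality completes the argument.

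(b) Use the above prior with $D\asymp n^{-\epsilon}m_\alpha$ and $a^2=n^{3\epsilon/2-1}$. It is supported on $\Theta_\alpha$ for large $n$, and $Da^2\asymp n^{\epsilon/2}m_\alpha/n$. Interrupt the algorithm after $Q$ evaluations, and apply theorem 2(a) with $c=n^\epsilon$. Then

$$
\rho\le Cn^{7\epsilon/2}\frac{Q}{nm_\alpha}.
$$

For $Q=\lfloor n^{1-\eta}m_\alpha\rfloor$ we have $\rho\to0$. Under the prior, the algorithm therefore finishes in time with the required accuracy only with probability $o(1)$. This proves the first claim.

For $Q=\lfloor n^{1-\eta}\sqrt{m_\alpha}\rfloor$ we have $D\rho^2\to0$. Consider the event that the algorithm finishes in time with $|\hat\theta|^2\le Da^2/4$. Its probability is at most $0.1$ under the prior, and hence at most $0.1+o(1)$ at $\theta=0$. Accuracy at $\theta=0$ then shows that the algorithm finishes in time there with probability at most $0.2+o(1)$. □

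Part (b), applied to $\alpha$ and to $\alpha_0$, shows that the cost exponent in (a) is optimal. Ignorance of the smoothness leaves this exponent unchanged exactly when $\alpha\le2\alpha_0+1/2$. The same square-root threshold was found by Blanchard, Hoffmann and Reiß [2] for residual-based stopping of a truncated singular value decomposition. Here it holds for all ways of inspecting the kernel matrix.

In summary, for the model (2), no adaptive selection of kernel entries improves on Nyström type subsampling by a fixed power of $n$ in sample size and budget, whatever the task. The results count kernel evaluations only, and the simulation in theorem 2(a) is not claimed to be computationally efficient. It remains open whether $n^\eta$ can be replaced by a power of $\log n$, and which non-Gaussian input distributions admit the same description.
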